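# A short proof of identifiability for quantile regression under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When survival and censoring times are dependent, their joint distribution can be recovered from censored data only under model restrictions. D'Haen, Van Keilegom and Verhasselt obtained identifiability for a quantile regression model that combines a parametric copula with an enriched asymmetric Laplace error. We give a shorter proof of their theorem. After the censoring margin and the copula are found, the distribution of the observed time determines the survival margin up to the end of follow-up. The error distribution is then read off at one covariate value, and the regression parameters follow by comparing two affine functions. No tail expansion of the survival density is needed, and a fixed and an unknown quantile level are treated together. Four of the eight original assumptions are replaced by a single weaker one. We also make explicit a condition on the copula that the original proof uses, show that the statement fails without it, and repair the proof of the companion theorem for the Clayton family.

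**Key words:** Identifiability, Dependent censoring, Copulas, Quantile regression, Laguerre polynomials

## 1 Introduction

A right-censored observation reveals only the smaller of a survival time $T$ and a censoring time $C$, and which of the two it was. This does not determine their joint distribution (Tsiatis, 1975). With a parametric copula and suitable parametric margins, however, even the strength of the association can be recovered (Czado and Van Keilegom, 2023).

D'Haen, Van Keilegom and Verhasselt (2025), henceforth DVV, carried this approach over to quantile regression. Their error term has an enriched asymmetric Laplace (EAL) density, made of two pieces that meet at a *knot*. Their main result, Theorem 4.1, states that all parameters are identifiable, and their Theorem 4.2 is a variant for the Clayton copula. All references are to the arXiv version of October 2024; we have not consulted the journal version or the online supplement.

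In DVV's proof, the censoring and copula parameters follow in a few lines from the assumptions. We keep those lines. The substantial part concerns the parameters of $T$, and consists of:

- a second tail limit, with an expansion of a ratio of EAL densities;
- a supplementary analysis of linear and nonlinear scale functions;
- separate arguments for a fixed and an unknown quantile level;
- a backward recursion for the Laguerre weights.

We replace this part by three observations. The distribution of $\min(T,C)$ can be solved for that of $T$. An EAL density has a positive exponential rate to the left of its knot and a negative one to the right, which locates the knot and gives the whole error distribution at a single covariate value. With the error distribution known, only a location and a scale remain at the other covariate values. The simplification comes from the order: DVV find the regression coefficients first and the Laguerre weights last, and we do the reverse.

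Section 2 reviews earlier work and Section 3 recalls the model. The theorems are stated and discussed in Section 4, and Section 5 concludes. Appendix A1 examines the condition on the copula. Appendix A2 contains the complete proofs and can be read independently of Appendix A1.

## 2 Related literature

### 2.1 Copula models for dependent censoring

The identity expressing the distribution of $\min(T,C)$ through the copula and the margins is classical. Solving it for one margin is the basis of the copula-graphic method of Zheng and Klein (1995), who took the copula as known. Schwarz, Jongbloed and Van Keilegom (2013) used the same identity to identify copulas. Our first observation is an application of this idea.

The identification of a margin from a tail limit of the likelihood is taken from Czado and Van Keilegom (2023), as is the idea of treating the Clayton family in a tail where one margin dominates the other. Delhelle, El Ghouch and Van Keilegom (2026) use such limits in cure models. The general theorems in both papers assume that the parameters of the survival density are determined by its tail. They do not apply here, since the left tail of an EAL density does not involve the weights of its right piece.

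### 2.2 Quantile regression under censoring

The asymmetric Laplace distribution, including its description by two exponential rates, is treated in Kotz, Kozubowski and Podgórski (2001). Its Laguerre enrichment is due to Kreiss and Van Keilegom, who considered independent censoring. Locating the join of a piecewise-defined function as the point where its formula changes is a familiar device, and the fact about exponential polynomials that we use for it is standard. Our contribution is to combine these tools into a short argument. We know of no earlier proof of DVV's theorem other than their own.

## 3 The model and notation

Let $T$ and $C$ be on the logarithmic scale, and let $X=(1,\tilde X)$ be a covariate vector with range $R$. One observes $X$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Write $F,f$ for the conditional distribution function and density of $T$, and $G,g$ for those of $C$. The model is

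$$P(T\le t,\ C\le c\mid X=x)=\mathcal C_\theta\big(F(t|x),G(c|x)\big),$$

where $\mathcal C_\theta$ is a parametric copula. The margin $G$ has parameter $\theta_C$. As in DVV, its support $[M_l,M_r]$ may be unbounded and depends on neither $x$ nor $\theta_C$.

The survival time is

$$T=X^\top\beta+\sigma(X;\gamma)\,\epsilon,$$

where $\epsilon$ is independent of $X$ and has the EAL density

$$f_\epsilon(z)=\lambda(1-\lambda)\begin{cases}e^{(1-\lambda)z}\,P_{\tilde\phi}\big((\lambda-1)z\big)^2, & z\le 0,\\ e^{-\lambda z}\,P_{\phi}(\lambda z)^2, & z>0.\end{cases}\tag{3.1}$$

Here $\lambda\in(0,1)$, the weights $\phi$ and $\tilde\phi$ are finite vectors with first entry $\phi^{(0)}=\tilde\phi^{(0)}=1$, and

$$P_\phi=\|\phi\|^{-1}\sum_{k\ge0}\phi^{(k)}L_k,$$

with $L_k$ the Laguerre polynomial of degree $k$. Vectors that differ only by trailing zeros are regarded as equal. The knot $x^\top\beta$ is the conditional $\lambda$-quantile of $T$.

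Put $\theta_T=(\beta,\lambda,\tilde\phi,\phi,\gamma)$ and $\pi=(\theta,\theta_T,\theta_C)$. A model with fixed $\lambda$ is the special case in which this coordinate takes only one value.

With $h_{C|T;\theta}(v|u)=\partial_u\mathcal C_\theta(u,v)$ and $h_{T|C;\theta}(u|v)=\partial_v\mathcal C_\theta(u,v)$, the likelihood contribution of $(y,x,\delta)$ is the conditional density

$$q_\pi(y,\delta|x)=\begin{cases}f\,\{1-h_{C|T;\theta}(G|F)\}, & \delta=1,\\ g\,\{1-h_{T|C;\theta}(F|G)\}, & \delta=0,\end{cases}\tag{3.2}$$

where $F,f,G,g$ are evaluated at $(y|x)$.

## 4 Identifiability

Consider two parameters $\pi_1$ and $\pi_2$ with the same contributions (3.2). As in DVV's proof, their common law is the true law of the data, so we may regard $\pi_1$ as the true parameter. A subscript $i$ refers to $\pi_i$.

### 4.1 Assumptions and identifiability statements

Let $U_T(x)$ and $U_C(x)$ be the sets of $y$ at which the true density (3.2) is positive for $\delta=1$ and $\delta=0$, respectively. Let $S(\beta)=\{x\in R: x^\top\beta<M_r\}$. We retain the following assumptions of DVV, with their labels.

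- **(A1)** $\operatorname{Var}(\tilde X)$ is positive definite.
- **(A2)** The function $\sigma(\cdot\,;\gamma)$ is positive on $R$ and determines $\gamma$.
- **(A3)** For some $L_C\in\{M_l,M_r\}$, with limits taken from inside the support:
  - (a) every $U_C(x)$ contains a nonempty open interval with endpoint $L_C$;
  - (b) $h_{T|C;\theta}(F(y|x)|G(y|x))\to0$ as $y\to L_C$, for all $x$ and all parameters;
  - (c) if two censoring densities satisfy $g_1(y|x)/g_2(y|x)\to1$ as $y\to L_C$ for all $x$, then $\theta_{C_1}=\theta_{C_2}$.
- **(A5)** With $G$ the identified censoring margin, if $h_{T|C;\theta_1}(F_1|G)=h_{T|C;\theta_2}(F_2|G)$ for all $x$ and all $y\in U_C(x)$, then $\theta_1=\theta_2$.

We use two further conditions. The first is implicit in DVV, and the second replaces their (A4) and (A6)–(A8); see Section 4.2.

- **(A0)** For every $\theta$ and every $v\in[0,1)$, the map $u\mapsto u-\mathcal C_\theta(u,v)$ is strictly increasing on $(0,1)$.
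- **(S)** $S(\beta_1)$ is nonempty.

Condition (S) is automatic if $M_r=\infty$.

**Theorem 4.1.** *Assume (A0)–(A3), (A5) and (S). If $q_{\pi_1}(y,\delta|x)=q_{\pi_2}(y,\delta|x)$ for all $(y,x,\delta)$, then $\pi_1=\pi_2$.*

For the Clayton copula $\mathcal C_\theta(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$, DVV use a different list.

- **(B1)** $\theta>0$ throughout the parameter space.
- **(B2)** $\log G(y|x)/\log F(y|x)\to\infty$ as $y\to-\infty$, for all $x$ and all parameters.
- **(B3)** Every $U_C(x)$ contains a left half-line.
- **(B4)** Condition (A3.c) holds with $L_C=-\infty$.

**Theorem 4.2.** *For the Clayton copula, the conclusion of Theorem 4.1 holds under (A1), (A2), (B1)–(B4) and (S).*

### 4.2 Discussion on the assumptions

The assumptions of DVV that we have omitted are these.

- **(A4)** Every $U_T(x)$ contains a left half-line, and $h_{C|T;\theta}(G|F)\to0$ as $y\to-\infty$ for all $x$ and all parameters.
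- **(A6)** For every candidate $\beta$ and every $x\in S(\beta)$, the knot $x^\top\beta$ lies in $U_C(x)$.
- **(A7)** For the true $\beta$ and some $x\in S(\beta)$, the knot is an interior point of $U_C(x)$.
- **(A8)** For any two candidates, $S(\beta_1)\cap S(\beta_2)$ is nonempty, and $\tilde X$ has a positive definite variance conditionally on $X$ lying in this set.

DVV require (A6)–(A7) when $\lambda$ is unknown and (A8) when it is fixed. Each of (A7) and (A8) implies (S), so both versions of their theorems are covered.

**Remark 4.1 (Sharpness of (S)).** If (S) fails, every knot is at or beyond $M_r$. The density (3.2) vanishes for $y>M_r$, and for $y\le M_r$ it involves only the left piece of (3.1). It therefore does not depend on $\phi$. Thus (S) is necessary whenever $\phi$ is a free parameter.

**Remark 4.2 (The condition on the copula).** DVV's theorem does not list (A0). Their proof, however, inverts $h_{T|C;\theta}(\cdot|v)$ by means of their Lemma A1.4, which assumes an Archimedean generator with injective derivative. Both that invertibility and that assumption on the generator imply (A0). Hence (A0) excludes no case reached by their proof. Nor can it be dropped: for an unrestricted copula, (A1)–(A8) do not imply identifiability. These claims are proved in Appendix A1.

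**Remark 4.3 (The Clayton case).** DVV derive their Theorem 4.2 from the assertion, in their Lemma A1.1(iv), that (B1)–(B2) imply $h_{T|C;\theta}(F|G)\to0$ as $y\to-\infty$. But (B2) gives $G/F\to0$, so

$$h_{T|C;\theta}(F|G)=\{1+(G/F)^\theta-G^\theta\}^{-1-1/\theta}\longrightarrow1 .$$

The censoring margin therefore cannot be identified first in that way. The theorem is nevertheless true, and Appendix A2.3 proves it by starting from the survival margin.

## 5 Concluding remarks

The proof uses only two properties of the scale function, those in (A2). In particular, $\lambda$ is identifiable even in a homoscedastic model, and even when the finite Laguerre degrees are unknown. DVV's Remark 3.3 already suggests that the EAL form removes some of the ambiguity in $\lambda$. Since identification rests on locating the knot, it need not be stable as the degrees grow, and fixing $\lambda$ may still be sensible in practice.

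Conditions (A3) and (A5) are hypotheses here, exactly as in DVV's theorem. Checking them for a given copula family and censoring margin is a separate task, which we do not claim to shorten.

## A1 Appendix: Assumption verification

**Lemma A1.1.** *A copula $\mathcal C$ satisfies (A0) in each of the following cases:*

1. *$h_{T|C}(\cdot|w)$ is injective for every $w\in(0,1)$;*
2. *$\mathcal C$ is Archimedean and its generator $\psi$ has an injective derivative on $(0,1)$;*
3. *$\mathcal C$ has an almost everywhere positive density.*

Case 2 includes the independence, Frank and Gumbel copulas, and the Clayton copulas with $\theta>-1$. Case 3 includes the nondegenerate Gaussian copulas.

*Proof.* For case 1, write $u-\mathcal C(u,v)=\int_v^1h_{T|C}(u|w)\,dw$. The integrand is nondecreasing in $u$ for any copula, so it is strictly increasing if it is injective.

In case 2, $\psi$ is convex and strictly decreasing, so $\psi'$ is negative and strictly increasing. Fix $v<1$. The values of $u$ with $\mathcal C(u,v)=0$ form an initial interval, on which the claim is clear. Beyond it, $\psi(\mathcal C)=\psi(u)+\psi(v)$ gives $\mathcal C<u$ and $\partial_u\mathcal C=\psi'(u)/\psi'(\mathcal C)<1$.

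For case 3, the increment of $u-\mathcal C(u,v)$ from $u_1$ to $u_2$ is the mass of $(u_1,u_2]\times(v,1]$. $\square$

**Example A1.1 ((A1)–(A8) alone do not suffice).** Choose continuous functions $a,b:[0,1]\to[-1,1]$ with integral zero, such that $a=-1$ on $[\frac12,\frac34]$, $a(1)=0$, and $b=1$ on $[\frac34,1]$. Then $c(u,v)=1+a(u)b(v)$ is a copula density that vanishes on $[\frac12,\frac34]\times[\frac34,1]$.

Take this copula as known, together with the censoring margin $G(y)=\frac34e^y$ for $y\le M_r=\log\frac43$. Let $\tilde X$ be uniform on $[0,1]$, and let $\sigma(x;\gamma)=\gamma>0$, $\lambda=\frac12$, $\tilde\phi=(1)$ and $\phi=(1,t)$. Restrict $\beta$ to a neighbourhood of zero on which $S(\beta)=R$.

Conditions (A1), (A2), (A3.c), (A5) and (A8) are immediate. The bound $c\le2$ gives $h_{T|C}(u|v)\le2u$ and $h_{C|T}(v|u)\le2v$, hence (A4) and the rest of (A3) with $L_C=-\infty$. Since $c$ is continuous and $c(1,v)=1$, we have $h_{T|C}(u|v)<1$ for $u<1$. Thus $U_C(x)\supset(-\infty,M_r)$, which gives (A6) and (A7).

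Now take $\beta=0$ and $\gamma=1$. The density (3.2) does not involve $t$ for $y\le0$, and it vanishes for $y>M_r$. For $0<y\le M_r$, the Cauchy–Schwarz inequality gives

$$f(y)=\frac{e^{-y/2}}4\,\frac{\{1+t(1-y/2)\}^2}{1+t^2}\le\frac12 .$$

As $F(0)=\frac12$ and $M_r<\frac12$, the point $(F(y),G(y))$ lies in the rectangle where $c=0$. Hence $h_{C|T}(G|F)=1$ and $h_{T|C}(F|G)=h_{T|C}(\frac12|G)$. So (3.2) is the same for every $t$, and the model is not identifiable.

## A2 Appendix: Identifiability proof (Theorems 4.1 and 4.2)

We suppress the argument $(y|x)$ where convenient.

### A2.1 Identification of $\theta_C$ and $\theta$

This step is DVV's. For $y\in U_C(x)$, equality of the censored contributions reads

$$g_1\{1-h_{T|C;\theta_1}(F_1|G_1)\}=g_2\{1-h_{T|C;\theta_2}(F_2|G_2)\}>0.\tag{A2.1}$$

By (A3.a) we may let $y\to L_C$, and by (A3.b) both braces tend to one. Hence $g_1/g_2\to1$, and (A3.c) gives $\theta_{C_1}=\theta_{C_2}$. Cancelling $g_1=g_2$ in (A2.1) and applying (A5) gives $\theta_1=\theta_2$.

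### A2.2 Identification of $\theta_T$

The two parameters give the same conditional distribution function $H$ of $Y$. By inclusion–exclusion,

$$H=F_i+G_i-\mathcal C_{\theta_i}(F_i,G_i),\qquad i=1,2.\tag{A2.2}$$

We know that $\theta_1=\theta_2$, and that $G_1=G_2<1$ for $y<M_r$. So (A0) yields

$$F_1(y|x)=F_2(y|x)\qquad\text{for all }x\in R\text{ and }y<M_r.\tag{A2.3}$$

#### A2.2.1 Identification of $\lambda$, $\tilde\phi$ and $\phi$

Suppose that $A(y)e^{ay}=B(y)e^{by}$ on an open interval, for nonzero polynomials $A$ and $B$. Logarithmic differentiation gives $(a-b)AB=AB'-A'B$. The right-hand side has lower degree than $AB$, so $a=b$, and then $A=B$. A function of this form thus has a unique *rate* $a$ and a unique polynomial factor.

By (S), fix $x$ with $x^\top\beta_1<M_r$, and put $\mu_i=x^\top\beta_i$ and $s_i=\sigma(x;\gamma_i)$. Differentiating (A2.3) shows that $f_1=f_2$ on $(-\infty,M_r)\setminus\{\mu_1,\mu_2\}$. By (3.1), each piece of $f_i$ has the form above, with rate

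$$\frac{1-\lambda_i}{s_i}>0\ \text{ to the left of }\mu_i,\qquad-\frac{\lambda_i}{s_i}<0\ \text{ to the right of }\mu_i .$$

If $\mu_1\ne\mu_2$, some open interval lies between the two knots and below $M_r$. On it, the rates of $f_1$ and $f_2$ have opposite signs, which is impossible. Hence $\mu_1=\mu_2<M_r$, and comparing rates on each side gives

$$\frac{1-\lambda_1}{s_1}=\frac{1-\lambda_2}{s_2},\qquad\frac{\lambda_1}{s_1}=\frac{\lambda_2}{s_2}.$$

Adding these equations gives $s_1=s_2$, and so $\lambda_1=\lambda_2$.

The polynomial factors to the right of the knot now give $P_{\phi_1}^2=P_{\phi_2}^2$, that is, $P_{\phi_1}=\pm P_{\phi_2}$. The $L_k$ are linearly independent, so $\phi_1$ and $\phi_2$ are proportional. Both have first entry $1$, so they are equal. The factors to the left of the knot give $\tilde\phi_1=\tilde\phi_2$ in the same way.

#### A2.2.2 Identification of $\beta$ and $\gamma$

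The two parameters now share the error distribution function $F_\epsilon$. It is strictly increasing, because $f_\epsilon$ has finitely many zeros. Applying $F_\epsilon^{-1}$ to (A2.3) gives

$$\frac{y-x^\top\beta_1}{\sigma(x;\gamma_1)}=\frac{y-x^\top\beta_2}{\sigma(x;\gamma_2)}\qquad\text{for all }x\in R\text{ and }y<M_r .$$

The slopes in $y$ agree, so $\gamma_1=\gamma_2$ by (A2). The intercepts then give $X^\top(\beta_1-\beta_2)=0$. Taking variances and using (A1), the coefficients of $\tilde X$ agree, and hence so do the constant terms. This proves Theorem 4.1. $\square$

### A2.3 Adaptations for the Clayton case (Theorem 4.2)

For the Clayton copula with $\theta>0$ and $0<u,v<1$,

$$\mathcal C_\theta(u,v)=v\{1+(v/u)^\theta(1-u^\theta)\}^{-1/\theta},\qquad h_{C|T;\theta}(v|u)=\{\mathcal C_\theta(u,v)/u\}^{1+\theta}.$$

The second expression is strictly increasing in $v$ and less than one, so (A0) holds. It therefore suffices to identify $\theta$ and $\theta_C$, after which Section A2.2 applies unchanged.

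As $u\to0$ and $v/u\to0$, the two formulas give $v-\mathcal C_\theta(u,v)\sim v(v/u)^\theta/\theta$ and $h_{C|T;\theta}(v|u)\sim(v/u)^{1+\theta}$. Consequently

$$\frac{u\,h_{C|T;\theta}(v|u)}{v-\mathcal C_\theta(u,v)}\longrightarrow\theta.\tag{A2.4}$$

Fix $x$. Below, limits are for $y\to-\infty$, and "eventually" means for all sufficiently negative $y$. By (B2) and (B3), eventually $0<G_i\le F_i^2$.

*The left tail of $T$.* Integrating (3.1) shows that eventually $F_i(y)=A_i(y)e^{a_iy}$, with $A_i$ a nonzero polynomial and $a_i>0$. By symmetry, suppose $a_1\le a_2$. Identity (A2.2) gives $0\le H-F_i\le G_i$, so

$$|F_1-F_2|\le F_1^2+F_2^2=o(e^{a_1y}).$$

This says that $A_1(y)-A_2(y)e^{(a_2-a_1)y}\to0$. A nonzero polynomial cannot tend to zero, so first $a_1=a_2$ and then $A_1=A_2$. Thus eventually $F_1=F_2=:F$ and $f_1=f_2>0$.

*The copula parameter.* Cancel $f_1=f_2$ in the uncensored contributions. It follows that eventually $k:=h_{C|T;\theta_i}(G_i|F)$ does not depend on $i$. By (A2.2), $G_i-\mathcal C_{\theta_i}(F,G_i)=H-F$. Since $G_i/F\to0$, (A2.4) gives

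$$\theta_1=\lim_{y\to-\infty}\frac{Fk}{H-F}=\theta_2 .$$

*The censoring parameter.* Since $h_{C|T;\theta}(\cdot|u)$ is strictly increasing, the common value $k$ now forces $G_1=G_2$ eventually. By (B3), equation (A2.1) holds eventually, and its two braces are then equal and positive. Hence $g_1=g_2$ eventually. As $x$ was arbitrary, (B4) gives $\theta_{C_1}=\theta_{C_2}$. This proves Theorem 4.2. $\square$

## References

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738. arXiv:2104.06872.

Delhelle, M., El Ghouch, A. and Van Keilegom, I. (2026). Copula based dependent censoring in cure models with covariates. arXiv:2608.26212.

D'Haen, M., Van Keilegom, I. and Verhasselt, A. (2025). Quantile regression under dependent censoring with unknown association. *Lifetime Data Analysis*. Version cited: arXiv:2410.05069, October 2024.

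Kotz, S., Kozubowski, T. J. and Podgórski, K. (2001). *The Laplace Distribution and Generalizations*. Birkhäuser, Boston.

Kreiss, A. and Van Keilegom, I. Manuscript introducing the enriched Laplace distribution for censored quantile regression; cited through DVV.

Schwarz, M., Jongbloed, G. and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. *Canadian Journal of Statistics* 41, 291–303. arXiv:1301.2212.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences USA* 72, 20–22.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.
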